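# Rate-Optimal Visit Schedules in Functional Mixed Effects Models with Applications to Genetic Heritability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heritability of a longitudinal trait is defined through entire trajectories, but a study can measure each subject only a few times. We determine how accurately it can then be estimated, and when the measurements should be taken. We work in the Gaussian functional mixed effects model with one kinship matrix, independent measurement errors, and known mean square smoothness $\gamma\ge 1/4$. Under a spectral condition that covers every kinship matrix of bounded norm with effective sample size at least one, we find the minimax risk up to constants. The minimum is over all estimators and all schedules planned in advance, including randomized schedules that depend on the genotypes. The risk is governed by the number of closely related groups into which the sample can be cut. Choosing visits sequentially from the observed phenotypes gains at most a logarithmic factor. For arbitrary kinship matrices the characterization holds up to an additive parametric term. In balanced family studies, one visit per subject achieves the rate available from complete, noiseless curves. For unrelated subjects with independent markers, the optimal nonparametric exponent is $(4\gamma+1)/(4\gamma+2)$, whereas the independent visits of sparse functional data analysis give only $4\gamma/(4\gamma+1)$. The optimal procedure is built on an exactly unbiased quadratic estimate of the genetic variance.

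## 1 Introduction

Heritability measures how much of the variation in a trait is due to genetic differences. For traits that change with age, Reimherr and Nicolae [17] defined it as the genetic share of the $L^2$ variation of a random curve. They estimated it with a functional version of Rao's MINQUE procedure [16]. Their theory treats the curves as completely observed, and the first open problem they list is that of sparse observations. Behind this problem is a question that every longitudinal genetic study must answer. If each of $N$ subjects can be seen $M$ times, how much of the information in the curves can be recovered, and at which ages should each subject be seen?

Heritability is estimated from the resemblance *between* subjects. A short-lived genetic effect is visible only when related subjects are measured at nearly the same age, so a schedule should send relatives to the same ages. It must also cover the whole age range. We show that the best compromise is the solution of a graph partitioning problem.

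Give each pair of subjects a weight equal to their squared kinship. Let $w_J$ be the largest number for which there are $J$ disjoint groups of subjects, each with internal weight at least $w_J$. For curves of smoothness $\gamma\geq 1/4$, put
$$J_*=\min\{J\ge 1:\ M^2w_J\le J^{4\gamma}\}. \tag{1}$$
Our main result concerns the Gaussian model of Section 2 and kinship matrices that satisfy the spectral condition of Definition 2. It states that the smallest worst-case mean squared error achievable by any planned schedule and any estimator has order
$$N_e^{-1}+J_*^{-(4\gamma+1)}.$$
Here $N_e$ is an effective sample size, and $N_e^{-1}$ is the order of the risk with complete curves. We also analyze the two conventional kinds of schedule. Table 1 shows how different the answers are.

| Schedule | Equal families of bounded size | Unrelated subjects, $K\ge N$ independent SNPs |
|---|---|---|
| Fixed common grid | at least $N_e^{1/(2\gamma)}$ | at least $N_e^{1/(2\gamma)}$ |
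| Best schedule that is iid across subjects | $N_e^{1/(8\gamma)}$ | $N_e^{1/(8\gamma)}$ |
| Best planned schedule | $1$ | $N_e^{1/(8\gamma+2)}$ |

Table 1: Order of the number of visits per subject needed to reach the complete-curve rate, in the settings of Examples 1 and 2.

Function-valued traits were introduced to quantitative genetics in [13]. Methods for irregular observations include random regression [15], functional principal components [14, 4], and genome-wide models with random intercepts and slopes [24]. The design of scalar heritability studies goes back to [19]. The role of squared kinship in the sampling variance is explained in [23], and the trade-off between subjects and visits in parametric random regression is studied by simulation in [21].

In functional data analysis, transitions from sparse to dense sampling are known for means and covariances of independent curves [3, 25] and for covariances of spatially dependent curves [10]. Those results take the form of the schedule as given. Minimax design problems governed by a graph have recently been studied for causal inference under interference [11, 12]. We are not aware of earlier minimax theory for scheduling measurements on related subjects.

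Several of our tools are classical. The exponent $4\gamma/(4\gamma+1)$ for independent visits comes from the theory of quadratic functionals [2, 5]. The gain from randomization is the statistical counterpart of the gain of stratified Monte Carlo over deterministic quadrature [1, 7]. Our estimates use cross products of relatives, as in [6], with inverse probability weights [8]. What is new is the partition quantity (1), a schedule that attains the resulting rate for every $M$, and a lower bound that applies to every schedule.

The remainder of the paper is arranged as follows. Section 2 gives the model and Section 3 the procedure. Section 4 states the minimax theory and two examples, and Section 5 discusses its limits. All proofs are in the appendices.

## 2 Functional Mixed Effects Model

Rescale the age range to $[0,1]$. We write $\|\cdot\|$ for the $L^2[0,1]$ norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. A *kinship matrix* is a known positive semidefinite $N\times N$ matrix $\mathbf H\neq\mathbf I$ with unit diagonal.

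**Definition 1** (Discretely Observed Functional Mixed Effects Model). *The phenotype of subject $n$ is*
$$Y_n(t)=\mu_n(t)+g_n(t)+\varepsilon_n(t),\qquad \mu_n(t)=\mathbf X_n^T\boldsymbol\beta(t),$$
*where the $\mathbf X_n^T$ are the rows of a known $N\times q$ matrix $\mathbf X$. The families $\{g_n\}$ and $\{\varepsilon_n\}$ are independent, mean zero and Gaussian, with*
$$\mathrm E[g_n(t)g_{n'}(s)]=H_{nn'}C_\alpha(t,s),\qquad \mathrm E[\varepsilon_n(t)\varepsilon_{n'}(s)]=1_{n=n'}C_\varepsilon(t,s).$$
*We observe the visit times $T_{nj}$ and*
$$Y_{nj}=Y_n(T_{nj})+\sigma e_{nj},\qquad 1\le n\le N,\quad 1\le j\le M,$$
*where the $e_{nj}$ are iid standard normal and independent of the curves.*

The model of [17] has $g_n=\sum_kG_{nk}\alpha_k$ and $\mathbf H=\mathbf G\mathbf G^T$.

Fix $\gamma\ge1/4$ and $L\ge2$, and let $r=\lceil\gamma\rceil$. Call a possibly random function $f$ *smooth* if it has $r-1$ mean square derivatives and, for all $t,s$,
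$$\mathrm Ef(t)^2\le L,\qquad \mathrm E\big(f^{(r-1)}(t)-f^{(r-1)}(s)\big)^2\le L|t-s|^{2(\gamma-r+1)}.$$
Brownian motion has $\gamma=1/2$. We always take continuous versions of the curves.

### Genetic Heritability

Define
$$V_\alpha=\int C_\alpha(t,t)\,dt,\qquad V=V_\alpha+\int C_\varepsilon(t,t)\,dt+\sigma^2,\qquad h=V_\alpha/V .$$
This is the heritability of [17] with measurement error counted as environmental variation. When $M=1$ the two cannot be separated.

**Assumption 1.** *The model of Definition 1 holds. Every $\mu_n$, $g_n$ and $\varepsilon_n$ is smooth, $\sigma^2\le L$, and $V\ge1/L$. Otherwise $\boldsymbol\beta$, $C_\alpha$, $C_\varepsilon$ and $\sigma$ are unknown.*

### Visit Schedules

A *planned schedule* is any probability law for the array $(T_{nj})$, drawn independently of the curves and errors. It may depend on $\mathbf H$, $\mathbf X$, $\gamma$ and $L$, and it may repeat a time. A *sequential schedule* chooses each successive subject and time from all earlier measurements and an independent source of randomness, again with $M$ visits per subject. It need not even respect chronological order.

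The *risk* of a schedule is $\inf_{\hat h}\sup\mathrm E(\hat h-h)^2$, where the supremum is over the parameters allowed by Assumption 1. Let $R_*$ and $R_{\rm seq}$ be the infimum of the risk over planned and sequential schedules, respectively. Let $R_{\rm full}$ be the risk when the complete curves $Y_n$ and the value of $\sigma$ are revealed. Any schedule can then be simulated, so
$$R_{\rm full}\le R_{\rm seq}\le R_*.$$

### The Kinship Graph

For a set $S$ of subjects and an integer $J\geq1$, define
$$w(S)=\sum_{n,n'\in S,\ n\ne n'}H_{nn'}^2,\qquad w_J=\max_{S_1,\dots,S_J\text{ disjoint}}\ \min_{i\le J}w(S_i).$$
Thus $w_1=\|\mathbf H-\mathbf I\|_F^2$. Since $w_J=0$ for $J>N/2$, the number $J_*$ in (1) is finite. Let $d_1,\dots,d_N$ be the eigenvalues of $\mathbf H$, and set
$$\Lambda=\max_nd_n,\qquad N_e=w_1/\Lambda^2 .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $\gamma$, $L$ and $q$, unless stated otherwise. In particular, these constants do not depend on $N$, $M$, $\mathbf X$ or $\mathbf H$.

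## 3 Kinship-Matched MINQUE

The procedure uses three ingredients.

First, suppose that the visits of subject $n$ are iid from a law $\nu_n$. For a vector-valued linear functional $\ell_n(f)=\int fk_n\,d\nu_n$ and a symmetric matrix $\mathbf A$ with zero diagonal, put
$$Z_n=\frac1M\sum_{j=1}^MY_{nj}k_n(T_{nj}),\qquad Q(\mathbf A,\ell)=\sum_{n,n'}A_{nn'}Z_n^TZ_{n'}. \tag{2}$$
Given the curves, $Z_n$ is unbiased for $\ell_n(Y_n)$, even when $M=1$.

Second, for each set $S$ with $w(S)\ge16(q+1)\Lambda^2$, Lemma 2 constructs a symmetric matrix $\mathbf A_S$, supported on $S\times S$, such that
$$\operatorname{diag}\mathbf A_S=0,\qquad \mathbf A_S\mathbf X=0,\qquad \operatorname{trace}(\mathbf A_S\mathbf H)=1,\qquad \|\mathbf A_S\|_F^2\le4/w(S). \tag{3}$$
These are the MINQUE constraints, with the whole diagonal required to vanish. We write $\mathbf A_{\rm all}$ when $S$ is the entire sample.

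Third, divide $[0,1]$ into $D$ equal cells. Let $P_D$ be the orthogonal projection onto functions that are polynomials of degree less than $r$ on each cell. Let $\Psi_D(f)\in\mathbb R^{rD}$ list the coefficients of $f$ in the orthonormal piecewise Legendre basis, so that $|\Psi_D(f)|=\|P_Df\|$.

The procedure is as follows.

1. **Partition:** Split the subjects into groups $S_1,\dots,S_J$, where $J$ is a power of two and $w_{\min}:=\min_iw(S_i)\ge16(q+1)\Lambda^2$. Let $I_1,\dots,I_J$ be the $J$ equal cells of $[0,1]$. Let $D$ be the smallest power of two that is at least $(\Lambda M)^2$, and put $D'=\max(D,J)$.

2. **Randomize:** Draw $\tau_i$ uniformly from $I_i$, independently for each group. Let $I_i'$ be the cell of length $1/D$ containing $\tau_i$. Given $\tau=(\tau_i)$, draw all visits independently, those of the subjects in $S_i$ from
$$\nu_n=\tfrac14\big\{\mathrm{Unif}[0,1]+\mathrm{Unif}(I_i)+\mathrm{Unif}(I_i')+\delta_{\tau_i}\big\}. \tag{4}$$

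3. **Estimate:** Let $\psi_{i1},\dots,\psi_{ir}$ be the orthonormal Legendre polynomials on $I_i$. For $n\in S_i$, take $\ell_n=\ell^{(i)}$, where
$$\ell^{(i)}(f)=\Big(\big(\sqrt J\,\langle\psi_{ia},f-P_Df\rangle\big)_{a\le r},\ \ (f-P_{D'}f)(\tau_i)\Big)\in\mathbb R^{r+1}.$$
Compute
$$\hat V_\alpha=Q(\mathbf A_{\rm all},\Psi_D)+Q\Big(J^{-1}\sum_i\mathbf A_{S_i},\ \ell\Big).$$

4. **Normalize:** Let $\omega_n\le4$ be the density of Lebesgue measure with respect to $\nu_n$. Let $\boldsymbol\Pi$ be the projection onto the columns of $\mathbf X$. Compute
$$\hat V=\frac1N\sum_n\omega_n(T_{n1})Y_{n1}^2-Q\big(N^{-1}(\boldsymbol\Pi-\operatorname{diag}\boldsymbol\Pi),\ \Psi_N\big).$$
Take $\hat h$ to be $\hat V_\alpha/\max(\hat V,1/L)$, truncated to $[0,1]$.

The idea behind Step 3 is the identity
$$\|f\|^2=|\Psi_D(f)|^2+\mathrm E_\tau\Big[\frac1J\sum_{i=1}^J|\ell^{(i)}(f)|^2\Big]. \tag{5}$$
It holds because the first $r$ coordinates of the $\ell^{(i)}$ contribute $\|P_{D'}f-P_Df\|^2$, and the last contributes $\|f-P_{D'}f\|^2$. Slow genetic variation is estimated from all pairs of subjects, and fast variation within groups. The shared random ages $\tau_i$ turn what would be a smoothing bias into a smaller sampling error.

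**Proposition 1.** *Under Assumption 1, $\mathrm E[\hat V_\alpha]=V_\alpha$, and*
$$\operatorname{Var}(\hat V_\alpha)+\mathrm E(\hat h-h)^2\lesssim\frac1{N_e}+\frac1{J^{4\gamma+1}}+\frac1{M^2Jw_{\min}}.$$

The proof is given in Appendix A.

### Implementation and Computational Considerations

Once the groups are chosen, the procedure requires no iteration. Proposition 1 applies to any admissible partition, so its guarantee can be evaluated before any phenotype is measured. In Example 1 below the groups are unions of families. In Example 2 they can be found by random assignment. We do not give an efficient algorithm for computing $w_J$ on a general graph.

## 4 Minimax Theory

The following condition ensures that $N_e$ describes the information in complete curves.

**Definition 2.** *The matrix $\mathbf H$ is $\kappa$-regular if $N_e\ge1$ and*
$$\mathcal I:=\min_{0\le b\le1}\sum_{n=1}^N\Big(\frac{d_n-b}{d_n+1}\Big)^2\le\kappa N_e .$$

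Taking $b=1$ gives $\mathcal I\le w_1=\Lambda^2N_e$. Thus every kinship matrix with $N_e\ge1$ and $\Lambda^2\le\kappa$ is $\kappa$-regular. The examples show that $\Lambda$ may also be unbounded. Whenever regularity is assumed, constants may depend on $\kappa$.

**Theorem 1.** *Let Assumption 1 hold. For every kinship matrix $\mathbf H$ and every $M\ge1$ we have the following.*

a) ***Attainability:*** $R_*\lesssim N_e^{-1}+J_*^{-(4\gamma+1)}$. *Unless the right side is of constant order or larger, the procedure of Section 3 attains this bound with a suitable partition.*

b) ***Planned Schedules:*** $J_*^{-(4\gamma+1)}\lesssim R_*+N_e^{-1}$.

c) ***Sequential Schedules:*** $J_*^{-(4\gamma+1)}\lesssim R_{\rm seq}\log N+N_e^{-1}$.

d) ***Exact Order:*** *If in addition $\mathbf H$ is $\kappa$-regular, then*
$$R_*\asymp\frac1{N_e}+\frac1{J_*^{4\gamma+1}},\qquad R_{\rm full}\asymp\frac1{N_e},\qquad \frac{R_*}{\log N}\lesssim R_{\rm seq}\le R_*.$$

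The proof is in Appendix B. For regular $\mathbf H$, it follows that $M$ planned visits match the rate of complete curves if and only if $J_*\gtrsim N_e^{1/(4\gamma+1)}$.

With complete curves and no covariates, one can rotate the subjects as in [17], and only the eigenvalues of $\mathbf H$ matter. That rotation is unavailable when subjects are seen at different ages, and this is why the graph enters. There is nevertheless a guarantee in terms of the eigenvalues alone.

**Corollary 1.** *Under Assumption 1, for every kinship matrix and every $M\geq 1$,*
$$R_*\lesssim N_e^{-1}+(M^2w_1)^{-(4\gamma+1)/(4\gamma+2)}.$$

The next result treats the schedules in common use.

**Theorem 2.** *Let Assumption 1 hold and let $\mathbf H$ be $\kappa$-regular.*

a) ***Common Grid:*** *If all subjects are seen at the same $M$ nonrandom times, the risk is $\gtrsim N_e^{-1}+M^{-2\gamma}$.*

b) ***Independent Visits:*** *If the vectors $(T_{n1},\dots,T_{nM})$ are iid across subjects, with any law, the risk is*
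$$\gtrsim N_e^{-1}+(M^2w_1)^{-4\gamma/(4\gamma+1)}.$$
*This order is attained when all $T_{nj}$ are iid uniform.*

Part (b) gives the minimax rate for heritability in the sparse setting raised in [17]. Together with Corollary 1, it shows that iid schedules are suboptimal whenever they fail to reach the complete-curve rate. Part (a) applies to every estimator, including those that first smooth each curve.

We close with two examples, which are verified in Appendix C.

EXAMPLE 1 (Families): Suppose there are $N/m$ unrelated families of size $m\ge2$, with $H_{nn'}=\rho_0\in(0,1]$ for distinct members of a family, and $N/m\ge2/\rho_0^2$. With constants that may depend on $\rho_0$, the matrix is regular and
$$R_*\asymp R_{\rm full}\asymp m/N\qquad\text{for every }M\ge1 .$$
One visit per subject suffices, even for curves as rough as Brownian motion.

EXAMPLE 2 (Unrelated subjects): Let the $N\times K$ genotype matrix have independent entries with mean zero, variance one, and absolute value at most $b_0$. Let $H_{nn'}=\mathbf G_n^T\mathbf G_{n'}/(|\mathbf G_n||\mathbf G_{n'}|)$. Suppose that $N^2/K\to\infty$ and $K/(\log N)^2\to\infty$, and let constants depend on $b_0$. With probability tending to one, $\mathbf H$ is regular, $w_1\asymp N^2/K$, $N_e\asymp\min(N^2/K,K)$, and for all $M$,
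$$R_*\asymp\frac K{N^2}+\frac1K+\Big(\frac K{M^2N^2}\Big)^{\frac{4\gamma+1}{4\gamma+2}}. \tag{6}$$
Thus Corollary 1 is sharp. A single visit reaches the complete-curve rate exactly when $N\gtrsim K^{1+1/(8\gamma+2)}$. If $\gamma\ge1/2$, every nonrandom planned schedule, even one tailored to the genotypes, obeys the lower bound in Theorem 2(b). In that case the improved exponent in (6) requires randomization.

## 5 Conclusions

We have determined, up to constants, the best accuracy with which the heritability of a Gaussian trajectory can be estimated from $M$ planned visits per subject when the kinship matrix is regular. The optimal schedule divides the sample into related groups. It concentrates part of each group's visits in a short age window and part at one shared random age.

Several questions remain. We do not know whether sequential schedules can achieve any part of the logarithmic gain that Theorem 1 permits. For irregular kinship matrices our bounds agree only up to the additive term $N_e^{-1}$. The schedule uses $\gamma$, and we have not treated $\gamma<1/4$, shared environmental components, or missed visits. Repeated measurements at one age are assumed to have independent errors. Finally, our results concern rates. We have neither optimized the constants nor studied them numerically.

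## Appendix A: Proof of Proposition 1

The kernel $P_D(t,s)$ vanishes unless $t$ and $s$ lie in the same cell, and it satisfies $|P_D(t,s)|\lesssim D$.

**Lemma 1.** *If $f$ is smooth, then $\sup_t\mathrm E[(f-P_Df)(t)^2]\lesssim D^{-2\gamma}$.*

*Proof.* On a cell, let $\pi$ be the mean square Taylor polynomial of $f$, of degree $r-1$, at the left endpoint. Then $\mathrm E(f(t)-\pi(t))^2\lesssim D^{-2\gamma}$ throughout the cell. There we have $f-P_Df=(f-\pi)-P_D(f-\pi)$. Now apply Minkowski's inequality and $\int|P_D(t,s)|\,ds\lesssim1$. □

**Lemma 2.** *If $w(S)\ge16(q+1)\Lambda^2$, there is a symmetric matrix supported on $S\times S$ that satisfies (3).*

*Proof.* Averaging over random splits shows that some split $S=S'\cup S''$ has $\|\mathbf H_{S'S''}\|_F^2\ge w(S)/4$. Let $\boldsymbol\Pi'$ and $\boldsymbol\Pi''$ project onto the orthogonal complements of the column spaces of $\mathbf X_{S'}$ and $\mathbf X_{S''}$. Put $\mathbf B=\boldsymbol\Pi'\mathbf H_{S'S''}\boldsymbol\Pi''$.

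Each projection removes an orthogonal piece of rank at most $q$ and operator norm at most $\Lambda$. Hence
$$\|\mathbf B\|_F^2\ge w(S)/4-2q\Lambda^2\ge w(S)/8.$$
Since $\operatorname{trace}(\mathbf B^T\mathbf H_{S'S''})=\|\mathbf B\|_F^2$, the matrix
$$\mathbf A_S=\frac1{2\|\mathbf B\|_F^2}\begin{pmatrix}\mathbf 0&\mathbf B\\ \mathbf B^T&\mathbf 0\end{pmatrix}$$
has all the required properties. □

**Lemma 3.** *In (2), let the $\nu_n$ be fixed and all visits independent. Suppose the $k_n:[0,1]\to\mathbb R^d$ are bounded, with*
$$\int k_nk_n^T\,d\nu_n\preceq C_0\mathbf I,\qquad \mathrm E|\ell_n(g_n+\varepsilon_n)|^2\le\rho .$$
*Put $m_n=\ell_n(\mu_n)$ and $(\mathbf Am)_n=\sum_{n'}A_{nn'}m_{n'}$. Then*
$$\mathrm EQ=\sum_{n,n'}A_{nn'}\Big\{m_n^Tm_{n'}+H_{nn'}\mathrm E[\ell_n(g_1)^T\ell_{n'}(g_1)]\Big\}$$
*and, with a constant that also depends on $C_0$,*
$$\operatorname{Var}Q\lesssim\|\mathbf A\|_F^2\Big(\Lambda^2\rho^2+\frac d{M^2}\Big)+\Big(\Lambda\rho+\frac1M\Big)\sum_n|(\mathbf Am)_n|^2 .$$

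*Proof.* Write $Z_n=U_n+\zeta_n$ with $U_n=\ell_n(Y_n)$. Given the curves, the $\zeta_n$ are independent and centered, with covariance matrices
$$\boldsymbol\Gamma_n\preceq\frac1M\int(Y_n(t)^2+\sigma^2)k_n(t)k_n(t)^T\,d\nu_n(t). \tag{7}$$
Stack the vectors and write $\mathbf A$ also for $\mathbf A\otimes\mathbf I_d$. Then
$$Q=U^T\mathbf AU+2\zeta^T\mathbf AU+\zeta^T\mathbf A\zeta.$$
Because the diagonal of $\mathbf A$ vanishes, the last two terms are centered given the curves, and the three terms are uncorrelated. The formula for the mean follows.

Let $\boldsymbol\Omega$ be the covariance of the Gaussian vector $U$, and let $\boldsymbol\Omega_0$ be its block diagonal part. We claim that $\boldsymbol\Omega\preceq\Lambda\boldsymbol\Omega_0$. The genetic part of $\Lambda\boldsymbol\Omega_0-\boldsymbol\Omega$ is the covariance of $(\chi_n\ell_n(g_1))_n$, where $\chi\sim\mathcal N(0,\Lambda\mathbf I-\mathbf H)$ is independent of $g_1$. The environmental part is $\Lambda-1$ times a covariance. This proves the claim.

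Each diagonal block of $\boldsymbol\Omega_0$ has trace at most $\rho$. Therefore
$$\operatorname{Var}(U^T\mathbf AU)=2\operatorname{trace}(\mathbf A\boldsymbol\Omega\mathbf A\boldsymbol\Omega)+4(\mathbf Am)^T\boldsymbol\Omega(\mathbf Am)\le2\Lambda^2\rho^2\|\mathbf A\|_F^2+4\Lambda\rho|\mathbf Am|^2,$$
and also $\mathrm E|\mathbf AU|^2\le|\mathbf Am|^2+\Lambda\rho\|\mathbf A\|_F^2$.

Every normal variable $x$, centered or not, has $\mathrm Ex^4\le3(\mathrm Ex^2)^2$. By (7) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}(\zeta^T\mathbf AU)=\sum_n\mathrm E[(\mathbf AU)_n^T\boldsymbol\Gamma_n(\mathbf AU)_n]\lesssim\frac1M\sum_n\int\mathrm E\big(k_n(t)^T(\mathbf AU)_n\big)^2d\nu_n(t)\lesssim\frac{\mathrm E|\mathbf AU|^2}M .$$
In the same way,
$$\mathrm E\operatorname{trace}(\boldsymbol\Gamma_n\boldsymbol\Gamma_{n'})\lesssim\frac1{M^2}\iint\big(k_n(t)^Tk_{n'}(s)\big)^2d\nu_n(t)\,d\nu_{n'}(s)\le\frac{C_0^2d}{M^2}.$$
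Hence
$$\operatorname{Var}(\zeta^T\mathbf A\zeta)=2\sum A_{nn'}^2\,\mathrm E\operatorname{trace}(\boldsymbol\Gamma_n\boldsymbol\Gamma_{n'})\lesssim\|\mathbf A\|_F^2\,d/M^2.$$
Add the three bounds and use $2\Lambda\rho/M\le\Lambda^2\rho^2+M^{-2}$. □

*Proof of Proposition 1.* We apply Lemma 3 conditionally on $\tau$. Since $\mathbf A_S\mathbf X=0$, we have $\mathbf A_Sm=0$ whenever all subjects in $S$ use the same functional.

a) *Slow variation.* For $\Psi_D$, the function $k_n$ is $\omega_n$ times the vector of basis functions. We may take $C_0=4$, $d=rD$ and $\rho=2L$. By (3),
$$\mathrm E\,Q(\mathbf A_{\rm all},\Psi_D)=\mathrm E\|P_Dg_1\|^2,\qquad \operatorname{Var}Q(\mathbf A_{\rm all},\Psi_D)\lesssim\frac{\Lambda^2+D/M^2}{w_1}. \tag{8}$$
The conditional mean does not depend on $\tau$, so (8) also holds unconditionally. Since $D\le2(\Lambda M)^2$, the variance is $\lesssim N_e^{-1}$.

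b) *Fast variation.* We first check that each coordinate of $\ell^{(i)}$ has a uniformly bounded density with respect to (4).

The last coordinate is integration against $\delta_{\tau_i}-P_{D'}(\tau_i,s)\,ds$. The second term is dominated by a constant multiple of $\mathrm{Unif}(I_i)$ or of $\mathrm{Unif}(I_i')$.

If $J\le D$, the other coordinates vanish. If $J>D$, then $I_i\subset I_i'$, and they are integrals against $\sqrt J(\psi_{ia}-P_D\psi_{ia})\,ds$. Here $|\sqrt J\psi_{ia}|\lesssim J1_{I_i}$ and $\int|\sqrt J\psi_{ia}|\le1$, so $|\sqrt JP_D\psi_{ia}|\lesssim D1_{I_i'}$.

Thus $C_0\lesssim1$ and $d=r+1$. Lemma 1 and Minkowski's inequality allow $\rho\lesssim D^{-2\gamma}$. Since $\gamma\ge1/4$,
$$\Lambda\rho\lesssim\Lambda(\Lambda M)^{-4\gamma}\le1/M .$$
The matrix $J^{-1}\sum_i\mathbf A_{S_i}$ has squared Frobenius norm at most $4/(Jw_{\min})$. So the second term of $\hat V_\alpha$ has conditional variance $\lesssim1/(M^2Jw_{\min})$. Its conditional mean is
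$$\mathrm E\|P_{D'}g_1-P_Dg_1\|^2+\frac1J\sum_ie(\tau_i),\qquad e(t)=\mathrm E[(g_1-P_{D'}g_1)(t)^2]\lesssim J^{-2\gamma}.$$
The $\tau_i$ are independent, so this mean has variance $\lesssim J^{-4\gamma-1}$. Unbiasedness follows from (5).

c) *Total variance.* Given the curves, the first term of $\hat V$ is an average of independent variables with mean $N^{-1}\sum\|Y_n\|^2+\sigma^2$. Its expected conditional variance is $\lesssim1/N$.

For each $t$, the vector $(Y_n(t))_n$ has a covariance with norm $\lesssim\Lambda$ and trace $\lesssim N$, and a mean with squared length $\lesssim N$. Thus $\operatorname{Var}\sum_nY_n(t)^2\lesssim\Lambda N$. By Minkowski's inequality, the first term of $\hat V$ has variance $\lesssim\Lambda/N$. Its mean is $V+N^{-1}\sum\|\mu_n\|^2$.

The matrix in the second term has operator norm at most $1/N$ and squared Frobenius norm at most $q/N^2$. Lemma 3 with $d=rN$ bounds the variance of that term by a multiple of $(\Lambda^2+N)/N^2+\Lambda/N\lesssim\Lambda/N$. Its mean is
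$$\frac1N\sum_n(1-\Pi_{nn})\|P_N\mu_n\|^2+\frac{\operatorname{trace}(\boldsymbol\Pi(\mathbf H-\mathbf I))}N\,\mathrm E\|P_Ng_1\|^2=\frac1N\sum_n\|\mu_n\|^2+O\Big(N^{-2\gamma}+\frac\Lambda N\Big).$$
Since $1\le\Lambda\le N$ and $w_1\le\operatorname{trace}\mathbf H^2\le\Lambda N$, we obtain
$$\mathrm E(\hat V-V)^2\lesssim\Lambda/N\le N_e^{-1}. \tag{9}$$
Finally, $|\hat h-h|\le L(|\hat V_\alpha-V_\alpha|+|\hat V-V|)$, which completes the proof. □

## Appendix B: Proof of Theorem 1

Let $\mathbf F=\mathbf H-\mathbf I$, and let $\mathbf W$ have entries $F_{nn'}^2$. These entries are at most one, and the $n$th row sum of $\mathbf W$ is at most $(\mathbf H^2)_{nn}\le\Lambda$. Call vectors $p_i\in[0,1]^N$ a *fractional partition* if $\sum_ip_{ni}\le1$ for every $n$. The first lemma links arbitrary schedules to partitions of the sample.

**Lemma 4.** *Suppose that $J^2\le N_e/192$. Then $w_J\ge w_1/(8J^2)$. Moreover, in any fractional partition, fewer than $2J$ of the vectors satisfy $p_i^T\mathbf Wp_i\ge3w_J$.*

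*Proof.* Suppose that $2J$ vectors of a fractional partition have $y_i:=p_i^T\mathbf Wp_i\ge y$, where $y\ge48\Lambda$. We show that $w_J\ge y/2$.

Assign the subjects independently to disjoint groups, placing $n$ in $S_i$ with probability $p_{ni}$. Then $\mathrm Ew(S_i)=y_i$. Expanding in centered indicators gives
$$\operatorname{Var}w(S_i)\le4\sum_np_{ni}(\mathbf Wp_i)_n^2+2\sum_{n,n'}W_{nn'}^2p_{ni}p_{n'i}\le6\Lambda y_i .$$
By Chebyshev's inequality, $\mathrm P(w(S_i)<y/2)\le24\Lambda/y_i\le1/2$. Some assignment therefore has at least $J$ groups of weight at least $y/2$, as claimed.

For the first statement, take $p_{ni}=1/(2J)$ and $y=w_1/(4J^2)\ge48\Lambda^2$. This also shows that $w_J\ge24\Lambda$. If the second statement failed, we could take $y=3w_J$ and obtain the contradiction $w_J\ge3w_J/2$. □

**A least favorable family.** Fix a nonzero infinitely differentiable function $\varphi$, with $0\le\varphi\le1$ and compact support in $(0,1)$. For an integer $B$, put $\varphi_i(t)=\varphi(Bt-i+1)$ for $i\le B$. For $\theta\in\{0,1/2\}^B$ and $0<\delta\le c_0B^{-2\gamma}$, take $\boldsymbol\beta=0$, $\sigma=1$, and
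$$C_\alpha(t,s)=\delta\sum_i\theta_i\varphi_i(t)\varphi_i(s),\qquad C_\varepsilon(t,s)=1+\delta\sum_i(1-\theta_i)\varphi_i(t)\varphi_i(s). \tag{10}$$
The $\varphi_i$ have disjoint supports, and $\varphi_i^{(r-1)}$ is Hölder of order $\gamma-r+1$ with constant $\lesssim B^\gamma$. Hence Assumption 1 holds for a small enough constant $c_0$. The total variance $V=2+\delta\|\varphi\|^2$ does not depend on $\theta$, and
$$h=\frac{\|\varphi\|^2}V\,\frac\delta B\sum_i\theta_i. \tag{11}$$

We may represent the curves as
$$Y_n=\eta_n+\sqrt\delta\sum_i\xi_{ni}\varphi_i,$$
where the $\eta_n\sim\mathcal N(0,1)$ and the vectors $\xi_i\sim\mathcal N(0,\mathbf I+\theta_i\mathbf F)$ are all independent. We reveal the $\eta_n$ and the randomization of the schedule. This can only lower the risk.

For each cell $i$, define
$$s_{ni}=\delta\sum_j\varphi_i(T_{nj})^2,\quad y_{ni}=\sqrt\delta\sum_j\varphi_i(T_{nj})(Y_{nj}-\eta_n),\quad u_{ni}=\frac{y_{ni}}{1+s_{ni}},\quad v_{ni}=\frac{s_{ni}}{1+s_{ni}}.$$
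Let $p_{ni}$ be the fraction of the visits of subject $n$ that fall in cell $i$. The $p_i$ form a fractional partition, and
$$v_i^T\mathbf Wv_i\le\delta^2M^2\,p_i^T\mathbf Wp_i. \tag{12}$$

Under any sequential schedule, each new subject and time is a known function of the past. The likelihood given $\xi$ is therefore proportional to
$$\prod_i\prod_n\exp\big(\xi_{ni}y_{ni}-s_{ni}\xi_{ni}^2/2\big). \tag{13}$$
After integrating out $\xi$, the likelihood of $\theta$ still factors over the cells. Let $\mathcal L_i$ be the ratio of the $i$th factor at $\theta_i=1/2$ to that at $\theta_i=0$. In the next two lemmas we fix a cell and drop the index $i$ from $u$, $v$, $y$, $s$ and $\xi$.

**Lemma 5.** *Under any schedule,*
$$\log\mathcal L_i\ge\tfrac14u^T\mathbf Fu-\tfrac14\sum_nv_n(\mathbf Fu)_n^2 .$$

*Proof.* By (13), $\mathcal L_i$ is a function of $(y,s)$ that does not depend on the schedule. We may therefore compute it as though $s$ were fixed. Discard the coordinates with $s_n=0$, and put
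$$\mathbf D_v=\operatorname{diag}(v),\qquad z=\mathbf D_v^{-1/2}u,\qquad \boldsymbol\Delta=\tfrac12\mathbf D_v^{1/2}\mathbf F\mathbf D_v^{1/2}.$$
The sufficient statistic $z$ is $\mathcal N(0,\mathbf I)$ when $\theta_i=0$, and $\mathcal N(0,\mathbf I+\boldsymbol\Delta)$ when $\theta_i=1/2$. Thus
$$2\log\mathcal L_i=-\log\det(\mathbf I+\boldsymbol\Delta)+z^T\boldsymbol\Delta z-z^T\boldsymbol\Delta(\mathbf I+\boldsymbol\Delta)^{-1}\boldsymbol\Delta z .$$
Since $\operatorname{trace}\boldsymbol\Delta=0$, the first term is nonnegative. Since $\mathbf F\succeq-\mathbf I$, we have $(\mathbf I+\boldsymbol\Delta)^{-1}\preceq2\mathbf I$. The claim follows. □

For a planned schedule and $\theta_i=0$, the $u_n$ are independent $\mathcal N(0,v_n)$ given the times. Conditionally on the times, we then have
$$\mathrm E[u^T\mathbf Fu]=0,\qquad \mathrm E(u^T\mathbf Fu)^2=2v^T\mathbf Wv,\qquad \mathrm E\sum_nv_n(\mathbf Fu)_n^2=v^T\mathbf Wv. \tag{14}$$

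Give $\theta$ the uniform prior. Let $\mathrm P$ be the resulting law, and let $\mathrm P_i$ be that law conditioned on $\theta_i=0$. Put $\lambda=1$ for planned schedules, and put
$$\lambda=2\log(8N)+\log(1+N^3)$$
for sequential schedules. Call cell $i$ *light* if $v_i^T\mathbf Wv_i\le1/\lambda$ at the end of the study.

**Lemma 6.** *In both cases, $\mathrm P_i(\text{cell } i\text{ is light and }\log\mathcal L_i<-4)\le1/2$.*

*Proof.* For a planned schedule, condition on times that make the cell light. By Lemma 5 and (14), the negative part of $\log\mathcal L_i$ has mean at most $(\sqrt2+1)/4$. Markov's inequality gives the result.

For a sequential schedule, let $u(k)$ and $v(k)$ be computed from the first $k$ measurements. By (13), under $\mathrm P_i$ and given these measurements, the $\xi_n$ are independent $\mathcal N(u_n(k),1-v_n(k))$. If subject $n_k$ is measured at step $k$, only coordinate $n_k$ changes. Given the past, the increment of $u_{n_k}$ is centered normal with the predictable variance $v_{n_k}(k)-v_{n_k}(k-1)$.

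It follows that $x_n(k)=(\mathbf Fu(k))_n$ is a martingale with conditionally normal increments. Its predictable variation is $a_n(k)=(\mathbf Wv(k))_n\le N$. We use the method of mixtures [18]. Integrating the martingale $\exp(tx_n-t^2a_n/2)$ over $t\sim\mathcal N(0,N^2)$ shows that
$$(1+N^2a_n(k))^{-1/2}\exp\Big\{\frac{x_n(k)^2}{2(N^{-2}+a_n(k))}\Big\}$$
is a nonnegative martingale with mean one. Apply the maximal inequality at level $8N$ and take a union bound over $n$. With probability at least $7/8$,
$$x_n(k)^2\le\lambda\,(N^{-2}+a_n(k))\qquad\text{for all }n\text{ and }k. \tag{15}$$

Suppose that (15) holds and the cell is light. Since $\lambda\le4N$ for $N\ge2$, the final values satisfy
$$\sum_nv_n(\mathbf Fu)_n^2\le\lambda\sum_nv_n\big(N^{-2}+(\mathbf Wv)_n\big)\le\frac\lambda N+1\le5. \tag{16}$$

The diagonal of $\mathbf F$ is zero, so $u(k)^T\mathbf Fu(k)$ is also a martingale with conditionally normal increments. Its total predictable variation is
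$$a=4\sum_kx_{n_k}(k-1)^2\{v_{n_k}(k)-v_{n_k}(k-1)\}.$$
The $a_n(k)$ increase with $k$. So (15) and the last two inequalities in (16) give $a\le20$ on the same event.

The variable $\exp(-u^T\mathbf Fu/2-a/8)$ has mean one. Hence
$$\mathrm P_i(u^T\mathbf Fu\le-10,\ a\le20)\le e^{-5/2}<1/8.$$
Outside events of total probability $1/4$, Lemma 5 now shows that a light cell has $\log\mathcal L_i\ge-15/4$. □

We also use Le Cam's two-point bound [20, Theorem 2.2]. If two parameter values have heritabilities $h_0$ and $h_1$, and their laws have Kullback–Leibler divergence $\mathrm{KL}$, then the risk is at least $(h_1-h_0)^2e^{-\mathrm{KL}}/16$.

*Proof of Theorem 1 and Corollary 1.*

a) Put
$$\bar J=\min\Big\{J_*-1,\ \big(N_e/(192(q+1))\big)^{1/2}\Big\}.$$
If $\bar J<1$, the asserted bound is at least a positive constant and there is nothing to prove. Otherwise, let $J$ be the largest power of two not exceeding $\bar J$. Lemma 4 gives $w_J\ge24(q+1)\Lambda^2$.

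Take groups attaining $w_J$, and add any remaining subjects to $S_1$. Since $J<J_*$, we have $M^2w_J>J^{4\gamma}$. Proposition 1 therefore bounds the risk by a multiple of $N_e^{-1}+J^{-(4\gamma+1)}$. Since $4\gamma+1\ge2$, we have $J^{-(4\gamma+1)}\lesssim J_*^{-(4\gamma+1)}+N_e^{-1}$. This proves (a).

For Corollary 1, there are two cases. If $J_*^2>N_e/192$, then
$$J_*^{-(4\gamma+1)}\le192/N_e. \tag{17}$$
Otherwise Lemma 4 gives $J_*^{4\gamma}\ge M^2w_{J_*}\ge M^2w_1/(8J_*^2)$. In both cases the corollary follows from (a).

b, c) By (17), we may assume that $J:=J_*$ satisfies $J^2\le N_e/192$. Use (10) with
$$B=16J,\qquad \delta^2=c_1J^{-4\gamma}/\lambda,$$
where the constant $c_1\le1/3$ is small enough that $\delta\le c_0B^{-2\gamma}$.

Since $M^2w_J\le J^{4\gamma}$, inequality (12) shows that every cell with $p_i^T\mathbf Wp_i<3w_J$ is light. By Lemma 4, whatever the schedule does, fewer than $2J$ cells fail to be light. Since $\mathrm P_i\le2\mathrm P$,
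$$\sum_i\mathrm P_i(\text{cell }i\text{ is not light})\le4J .$$
Lemma 6 then gives
$$\sum_i\mathrm P_i(\mathcal L_i\ge e^{-4})\ge16J-4J-8J=4J.$$

The $\theta_i$ are independent under the posterior, with variances $\frac14\mathcal L_i/(1+\mathcal L_i)^2$. On the data, $d\mathrm P/d\mathrm P_i=(1+\mathcal L_i)/2$. By (11), the Bayes risk is
$$\mathrm E\operatorname{Var}(h\mid\text{data})=\frac{\|\varphi\|^4\delta^2}{8V^2B^2}\sum_i\mathrm E_i\Big[\frac{\mathcal L_i}{1+\mathcal L_i}\Big]\gtrsim\frac{\delta^2}J\asymp\frac1{\lambda J_*^{4\gamma+1}} .$$
This is a lower bound on the risk of the schedule. It proves (b) when $\lambda=1$, and (c) when $\lambda\asymp\log N$.

d) Let $b$ attain the minimum in Definition 2. For $x\in[1/2,1]$, take $\boldsymbol\beta=0$, $\sigma=1$, $C_\alpha\equiv x$ and $C_\varepsilon\equiv2-bx$. The curves are constant in time. Their values form a centered normal vector whose covariance has eigenvalues
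$$2+x(d_n-b)\in\big[(1+d_n)/2,\ 2(1+d_n)\big].$$
The divergence between the laws at $x$ and $x'$ is therefore $\lesssim(x-x')^2\mathcal I$. The heritability $x/(3+(1-b)x)$ has derivative at least $3/16$.

Taking $x'-x=N_e^{-1/2}/2$ in the two-point bound gives $R_{\rm full}\gtrsim N_e^{-1}$. Letting $M\to\infty$ in Corollary 1 gives the reverse bound. Since $R_{\rm full}\le R_{\rm seq}\le R_*$, the remaining statements follow from (a)–(c). □

## Appendix C: Proof of Theorem 2 and the Examples

For a planned schedule and a nonrandom set $\mathcal C$ of cells, compare $\theta=0$ with $\theta=\frac12 1_{\mathcal C}$ in (10). By Lemma 5, (12) and (14),
$$\mathrm{KL}\le\tfrac14\delta^2M^2\sum_{i\in\mathcal C}\mathrm E[p_i^T\mathbf Wp_i]. \tag{18}$$
If $|\mathcal C|\ge B/2$, the two heritabilities differ by $\gtrsim\delta$.

*Proof of Theorem 2.* The term $N_e^{-1}$ in both lower bounds comes from Theorem 1(d).

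a) Take $B=2M$. At least $M$ cells have no grid point in their interior. Let $f$ be the sum of the corresponding $\varphi_i$. Put $\boldsymbol\beta=0$, $\sigma=1$ and $C_\varepsilon\equiv1$, and compare
$$C_\alpha\equiv1\qquad\text{with}\qquad C_\alpha(t,s)=(1+xf(t))(1+xf(s)),$$
where $x$ is a small constant multiple of $M^{-\gamma}$. Both choices satisfy Assumption 1 and give the same law for the data. Their heritabilities differ by $\gtrsim x\int f\gtrsim M^{-\gamma}$.

b) Take $B=\lceil(M^2w_1)^{1/(4\gamma+1)}\rceil$ and $\delta=c_0B^{-2\gamma}$. The numbers $\pi_i=\mathrm Ep_{ni}$ do not depend on $n$ and sum to one. Hence $\mathcal C=\{i:\pi_i\le2/B\}$ has at least $B/2$ elements.

By independence, $\mathrm E[p_i^T\mathbf Wp_i]=\pi_i^2w_1$. So (18) gives $\mathrm{KL}\lesssim\delta^2M^2w_1/B\lesssim1$, and the risk is $\gtrsim B^{-4\gamma}$.

For the upper bound, we may assume $N_e\ge16(q+1)$, since otherwise it is trivial. With uniform visits, estimate $V_\alpha$ by $Q(\mathbf A_{\rm all},\Psi_B)$. Its squared bias is $\lesssim B^{-4\gamma}$ by Lemma 1. The derivations of (8) and (9) apply with $\omega_n=1$. So its variance is $\lesssim N_e^{-1}+B/(M^2w_1)\lesssim N_e^{-1}+B^{-4\gamma}$, and Step 4 gives the same bound for $\hat h$. □

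*Verification of Example 1.* We have $\Lambda=1+(m-1)\rho_0\in[m\rho_0,m]$ and $w_1=N(m-1)\rho_0^2$. Hence
$$\rho_0^2N/(2m)\le N_e\le N/m.$$
All but $N/m$ eigenvalues equal $1-\rho_0$. So $\mathcal I\le N/m$, and $\mathbf H$ is regular.

For $J\le N/m$, grouping whole families gives $w_J\ge w_1/(2J)$. Thus either $J_*>N/m$, or $J_*^{4\gamma+1}\ge w_1/2\ge N_e/2$. In both cases Theorem 1(d) gives the result. □

*Verification of Example 2.* The following facts hold with probability tending to one.

- By Hoeffding's inequality, $K/2\le|\mathbf G_n|^2\le2K$ for all $n$.
- By the norm bound for matrices with independent subgaussian entries [22, Theorem 4.4.5], $\|\mathbf G\|_{\rm op}^2\le C_1(N+K)$ for a constant $C_1$.
- The sum $\sum_{n\ne n'}(\mathbf G_n^T\mathbf G_{n'})^2$ has mean $N(N-1)K$ and variance $O(N^3K^2)$, so $w_1\asymp N^2/K$.

Since $\mathbf H$ has trace $N$ and rank at most $K$, we have $\Lambda\ge\max(1,N/K)$. Therefore $\Lambda\asymp1+N/K$ and
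$$N_e\asymp N^2K/(N+K)^2\asymp\min(N^2/K,K).$$
The choices $b=1$ and $b=0$ give $\mathcal I\le\min(w_1,K)$, so $\mathbf H$ is regular.

We next show that, with probability tending to one,
$$w_J\lesssim w_1/J^2\qquad\text{for all }J\le N_e^{1/2}. \tag{19}$$
Fix a set $S$ of $s$ subjects and label them $1,\dots,s$. Let $\mathbf G_{<k}$ consist of the first $k-1$ of their rows, and define
$$\Xi_k=|\mathbf G_{<k}\mathbf G_k|^2\,1\{\|\mathbf G_{<k}\|_{\rm op}^2\le C_1(N+K)\},\qquad t=\frac1{4b_0^2C_1(N+K)}.$$
As in [9], write $e^{t|a|^2}=\mathrm E_ze^{\sqrt{2t}\,z^Ta}$ for a standard normal vector $z$, and apply Hoeffding's lemma to $\mathbf G_k$. When the indicator equals one, this gives
$$\mathrm E[e^{t\Xi_k}\mid\mathbf G_{<k}]\le\det(\mathbf I-2tb_0^2\mathbf G_{<k}\mathbf G_{<k}^T)^{-1/2}\le\exp(2tb_0^2\|\mathbf G_{<k}\|_F^2)\le\exp(2tb_0^4sK).$$
The final bound is trivial when the indicator is zero. Therefore
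$$\mathrm P\Big(\sum_k\Xi_k>3b_0^4s^2K\Big)\le\exp(-tb_0^4s^2K).$$

For any fixed $c>0$ and all $s\ge c(N+K)/\sqrt K$, the right side is at most $\exp(-c's\sqrt K)$ for some $c'>0$. There are at most $N^s$ sets of size $s$, and $\sqrt K/\log N\to\infty$. By a union bound, $w(S)\lesssim|S|^2/K$ simultaneously for all sets of these sizes.

Choose $c$ so that $N/N_e^{1/2}\ge c(N+K)/\sqrt K$. Among any $J\le N_e^{1/2}$ disjoint groups, one is contained in a set of size $\lceil N/J\rceil$. This proves (19).

Let $J_1=\lceil(C_2M^2w_1)^{1/(4\gamma+2)}\rceil$, where $C_2$ is the constant in (19). If $J_1\le N_e^{1/2}$, then $J_*\le J_1$. Otherwise $J_1^{-(4\gamma+1)}\le N_e^{-1}$. In both cases Theorem 1(d) gives the lower bound in (6), and Corollary 1 gives the upper bound.

Finally, let $\gamma\ge1/2$ and consider a nonrandom planned schedule. Put $J=\lceil(M^2w_1)^{1/(4\gamma+1)}\rceil$. If $J^2>N_e/192$, then $J^{-4\gamma}\lesssim N_e^{-1}$, and Theorem 1(d) gives the claim.

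Otherwise take $B=4J$ and $\delta=c_0B^{-2\gamma}$. By Lemma 4 and (19), there is a nonrandom set $\mathcal C$ of $2J$ cells with $p_i^T\mathbf Wp_i\lesssim w_1/J^2$. Then (18) gives $\mathrm{KL}\lesssim\delta^2M^2w_1/J\lesssim1$, so the risk is $\gtrsim J^{-4\gamma}$. □
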